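# One sketch for every loss: Optimal dimension reduction for distances to low-dimensional shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that each row $a_i$ of an $n\times d$ matrix can be replaced by $O(k/\varepsilon^2)$ numbers so that $\sum_i f(\operatorname{dist}(a_i,S))$ is preserved up to a factor $1\pm\varepsilon$. This holds for every set $S$ in a $k$-dimensional subspace and, *simultaneously*, for every loss $f$ of at most quadratic growth. The numbers are coordinates in one of $O(\log n)$ subspaces, together with a residual length. The theorem of Feldman, Schmidt and Sohler uses the same number of coordinates per row, up to a constant factor, for the single loss $f(t)=t^2$. Our sketch also preserves most of the individual distances up to a small relative error.

When all rows must use the same subspace, we determine the worst-case dimension up to constant factors for $k\ge2$. With $N=n\varepsilon^2/k$, it is $\Theta(k/\varepsilon^2)$ for one loss, $\Theta(k\varepsilon^{-2}\sqrt{\log N})$ for all powers $t^z$ with $1\le z\le2$, and $\Theta(k\varepsilon^{-2}\log N)$ for all losses. It is $\Theta(k/(\varepsilon^2\delta))$ for preserving all but a $\delta$-fraction of the distances.

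## 1 Introduction

**Shape fitting.** Many tasks in data analysis ask for a shape that lies close to $n$ given points in $\mathbb R^d$. The shape may be a set of centers, a subspace or a union of flats, and it usually spans few dimensions. Feldman, Schmidt and Sohler [8, Theorem 4.1] gave one reduction for all such tasks. Let the points be the rows of $A$, and let $A_m$ be the best approximation of $A$ of rank $m=O(k/\varepsilon^2)$. Then

$$\operatorname{dist}^2(A_m,S)+\|A-A_m\|_F^2\in(1\pm\varepsilon)\operatorname{dist}^2(A,S)\tag{1.1}$$

for every compact $S$ in a $k$-dimensional subspace. Here $\operatorname{dist}^2(A,S)$ is the sum of the squared distances of the rows to $S$.

The rank in (1.1) cannot be lowered, as we show in Theorem 4.3. We strengthen its conclusion instead, in two ways.

**The choice of the loss.** Squared distances are often replaced by plain distances, or by the Huber, Tukey or Cauchy loss. These losses have a threshold, which is typically tuned after looking at the data. The matrix $A_m$ is of no use for them, since $m$ remote outliers can occupy all its dimensions. We give a reduction that is computed before the loss is chosen.

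**Individual distances.** A sum does not tell us the median distance, or the number of points near $S$. Our reduction estimates most distances with small relative error, even if they differ by many orders of magnitude.

**Technique.** We give each row a scale and compute a weighted singular value decomposition. The scales are chosen self-consistently: the scale of a row is roughly its regularized distance to the weighted data. Few rows can then be much closer than their scale to any $k$-dimensional subspace, while the projection errors are small compared to the scales. Together, these facts control every loss.

## 2 Related work

**Squared distances.** Suppose that only the costs of partitions, or of low-rank projections, have to be preserved. Then $\lceil k/\varepsilon\rceil$ singular vectors suffice, by Cohen et al. [2]. For partitions, $O(\varepsilon^{-2}\log(k/\varepsilon))$ random dimensions also suffice [16]. These guarantees do not estimate the distance to a given shape, as (1.1) does.

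**Powers of distances.** The closest work to ours is by Sohler and Woodruff [18]. They extended (1.1) to one fixed power $t^z$, $z\ge1$, by keeping the residual length of each row as an extra coordinate. We use their estimator. Their subspace has dimension $O(k/\varepsilon^2)$ for $z=1$, and their algorithm is exponential in $\operatorname{poly}(k/\varepsilon)$. For subspace queries and fixed $z$, Woodruff and Yasuda [21] sharpened the existence bound to $O(k/\varepsilon^{\max\{2,z\}})$. Feng, Kacham and Woodruff [9] obtain dimension $\tilde O(k^3/\varepsilon^6)$ for $z=1$ in near-linear time. Each of these results treats one power, fixed in advance.

**Robust losses.** For a fixed M-estimator, Clarkson and Woodruff [1] find a subspace of dimension $\operatorname{poly}(k\log n/\varepsilon)$ that contains a nearly optimal $k$-subspace. Deshpande and Pratap [6] study a version with outliers. We know of no earlier analogue of (1.1) for bounded losses, for all losses at once, or for individual distances.

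**Coresets.** For special shapes one can also reduce the number of rows. See [12] for centers and [15] for subspaces. Our queries are arbitrary subsets of a subspace, and we keep all rows.

**Reweighting.** Our scaling equation is a regularized form of Tyler's scatter estimator [20, 19]. It is related to Forster's transform [10], which Hardt and Moitra [11] used for robust subspace recovery. Its loss-dependent form resembles Lewis weights and their generalizations [4, 13]. Our dimension count is the usual one for ridge leverage scores [3]. Repeatedly removing the better half of the points is a standard device for bicriteria approximation [7], and sensitivities are due to Langberg and Schulman [14]. Our lower bounds build on the basis-vector instance of [5].

## 3 Background and Notation

**Points and shapes.** The rows of $A\ne0$ are $a_1,\dots,a_n$, written as column vectors. The orthogonal projection onto a subspace $V$ is $P_V$. For $k\ge1$, a *$k$-shape* is a nonempty subset $S$ of a linear subspace of dimension at most $k$. We write $d_i=\operatorname{dist}(a_i,S)=\inf_{s\in S}\|a_i-s\|$.

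**Losses.** We only restrict how fast a loss grows.

DEFINITION 1. *Let $p\ge2$. A* loss of degree $p$ *is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $f(ct)\le c^pf(t)$ for all $c\ge1$.*

The losses of degree 2 include $t^z$ for $0<z\le2$, the truncated square $\min\{t^2,\tau^2\}$, and the Tukey and Cauchy losses. They also include the Huber loss $H_\tau$, which is $t^2$ for $t\le\tau$ and $2\tau t-\tau^2$ otherwise.

If $g=f^{1/p}$, then $g(t)/t$ is nonincreasing. Hence

$$0\le g(y)-g(x)\le\frac{g(y)}{y}\,(y-x)\qquad\text{for }0\le x\le y,\ y>0.\tag{3.2}$$

Let $\operatorname{cost}_f(S)=\sum_if(d_i)$. Let $\operatorname{opt}_f(k)$ be the least cost of a subspace of dimension at most $k$. Every $k$-shape costs at least $\operatorname{opt}_f(k)$.

**Sketches.** A *sketch* assigns a subspace to each row $a_i$. It stores the projection $b_i$ of $a_i$ on that subspace, and the number $\|a_i-b_i\|$. Its estimate for $d_i$ is

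$$\hat d_i=\sqrt{\operatorname{dist}(b_i,S)^2+\|a_i-b_i\|^2}.$$

If the $b_i$ are the rows of $A_m$, then $\sum_i\hat d_i^{\,2}$ is the left side of (1.1).

DEFINITION 2. *A sketch is* $m$-accurate *for a loss $f$ of degree $p$ if, for every $k\le m/28$ and every $k$-shape,*

$$\sum_{i=1}^n\Big|f(\hat d_i)^{1/p}-f(d_i)^{1/p}\Big|^p\le5\cdot32^p\,\frac km\,\operatorname{opt}_f(k).$$

Let $0<\varepsilon<1$ and $m\ge5k(64p/\varepsilon)^p$. The right side is then at most $(\varepsilon/2p)^p\operatorname{cost}_f(S)$. Since $(1\pm\varepsilon/2p)^p\in[1-\varepsilon,1+\varepsilon]$, the triangle inequality in $\ell_p$ gives

$$(1-\varepsilon)\operatorname{cost}_f(S)\le\sum_{i=1}^nf(\hat d_i)\le(1+\varepsilon)\operatorname{cost}_f(S).\tag{3.3}$$

**Precision.** The following parameters affect only running times. Let $\Delta=\max_i\|a_i\|$. Let $\sigma^*$ be the least singular value of any matrix formed by linearly independent rows of $A$, and put $\gamma=\sigma^*/(2\sqrt d)$. Then, for every subspace $L$,

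$$\dim\operatorname{span}\{a_i:\operatorname{dist}(a_i,L)\le\gamma\}\le\dim L.\tag{3.4}$$

Otherwise $\dim L+1$ independent rows would form a matrix within Frobenius distance $\sqrt d\,\gamma<\sigma^*$ of a matrix of smaller rank.

We fix $\eta=2^{-\nu}\Delta\le\gamma/2$, where $\nu$ is an integer. If $A$ is integral, independent rows have Gram determinant at least 1. Thus $\sigma^*\ge(\sqrt d\Delta)^{1-d}$, and $\nu=O(d\log(2d\Delta))$ suffices.

## 4 Our results

The main result is a sketch that depends neither on the loss nor on the shape.

THEOREM 4.1. *Let $A$ be an $n\times d$ matrix and let $1\le m\le n$ be an integer. The rows can be split into at most $2+\log_2(n/m)$ blocks, each with a subspace of dimension at most $4m$, so that the resulting sketch has the following properties.*

1. *It is $m$-accurate for every loss of every degree $p\ge2$.*
2. *For every $k$-shape and every $0<\varepsilon<1$, all but at most $312kn/(\varepsilon^2m)$ rows satisfy $|\hat d_i-d_i|\le\varepsilon d_i$.*

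*Both properties persist if the subspaces are enlarged. Given $\eta$, the sketch is computed deterministically with $O(m\nu(nd^2+d^3\log 2n))$ arithmetic operations and one eigendecomposition per block.*

If a bound below calls for $m>n$, we use the span of all rows, which is exact. Setting $p=2$ in (3.3) gives the announced strengthening of (1.1).

COROLLARY 4.1. *There is a sketch with $O(k/\varepsilon^2)$ numbers per row, and $O(\log 2n)$ subspaces of dimension $O(k/\varepsilon^2)$, that satisfies (3.3) for all $k$-shapes and all losses of degree 2 simultaneously.*

**A single subspace.** In (1.1) all rows share one subspace. If we insist on this, the dimension depends on the family of losses.

THEOREM 4.2. *Let $\mathcal F$ be a nonempty family of losses of degree $p$, and let $1\le m\le n$ be an integer. There is a subspace $V$ whose sketch is $m$-accurate for every $f\in\mathcal F$, and whose dimension is at most*

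1. *$4m$, if $\mathcal F$ consists of one loss;*
2. *$4m\big(2+\sqrt{\ln(n/m)}\big)$, if $\mathcal F=\{t^z:1\le z\le2\}$;*
3. *$4m\big(1+\ln(n/m)\big)$, for every $\mathcal F$.*

*There is also a subspace of dimension at most $4m$ whose sketch has property 2 of Theorem 4.1.*

Item 1 gives rank $O(k/\varepsilon^2)$, as in (1.1), for any loss of degree 2. The last statement shows that dimension $O(k/(\varepsilon^2\delta))$ preserves all but $\delta n$ of the distances to any $k$-shape. It therefore preserves every quantile of the distances, up to a factor $1\pm\varepsilon$ in value and $\delta n$ in rank.

**Optimization.** The rotation argument of [8, Section 9] now applies to all losses at once.

COROLLARY 4.2. *Let $V$ be as in items 1–3 of Theorem 4.2, with $m\ge5k(64p/\varepsilon)^p$. Let $V^+\supseteq V$ have dimension $\min\{d,\dim V+k\}$. Every $k$-shape $S$ has an image $S'\subseteq V^+$ under an orthogonal map such that $\operatorname{cost}_f(S')\le\frac{1+\varepsilon}{1-\varepsilon}\operatorname{cost}_f(S)$ for all $f\in\mathcal F$.*

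*Proof.* Take an orthogonal map that fixes $V$ pointwise and sends $P_{V^\perp}\operatorname{span}(S)$ into $V^+\cap V^\perp$. It changes no $\hat d_i$. Apply (3.3) to both shapes. □

**Optimality.** A *rank-$r$ scheme* for $A$ consists of points $b_1,\dots,b_n$ that span at most $r$ dimensions, and an arbitrary estimation rule. The rule may use $A$, the loss, and the numbers $\operatorname{dist}(b_i,S)$, but has no other access to $S$. This covers (1.1) and all our sketches.

THEOREM 4.3. *Let $k\ge2$, $0<\varepsilon\le10^{-3}$ and $N=n\varepsilon^2/k\ge2$. In each of the following cases there is a matrix with at most $n$ rows for which a rank-$r$ scheme that estimates the cost of every compact $k$-shape within $1\pm\varepsilon$ must have*

1. *$r=\Omega(k/\varepsilon^2)$, for the loss $t^2$;*
2. *$r=\Omega(k\varepsilon^{-2}\sqrt{\log N})$, for the losses $t^z$ with $1\le z\le2$;*
3. *$r=\Omega(k\varepsilon^{-2}\log N)$, for the Huber losses $H_\tau$ with $\tau>0$.*

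*With no restriction on the number of rows, there are matrices that require*

4. *$r=\Omega(k/(\varepsilon^2\delta))$, for estimating all but a $\delta$-fraction of the distances within $1\pm\varepsilon$, where $0<\delta\le1/50$;*
5. *$r=\Omega_p(k/\varepsilon^p)$, for the loss $t^p$, where $p\ge2$ and $\varepsilon\le2^{-p-3}$.*

For $p=2$, all bounds of Theorem 4.2 are thus tight. By item 3, the logarithmic number of subspaces in Corollary 4.1 is also unavoidable.

**Limitations.** Our algorithm is polynomial for integer input and linear in $n$, but slower than that of [9]. Theorem 4.2 is in general an existence statement. Item 1 is constructive for $p=2$ (Section 8). Item 3 is constructive up to a constant factor, by adding up the subspaces of Theorem 4.1.

## 5 The algorithm

A *budget* is a continuous map $u:[\eta,\Delta]^n\to[0,\infty)^n$. The *uniform budget* is $u_i\equiv m/n$. For a vector of scales $\rho\in[\eta,\Delta]^n$, we write $u_i=u_i(\rho)$ and put

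$$w_i=\frac{u_i}{\rho_i^2},\qquad M=I+\sum_{i=1}^nw_ia_ia_i^T,\qquad q_i=a_i^TM^{-1}a_i.$$

DEFINITION 3. *Row $i$ is* settled *if $\rho_i=\eta$. It is* loose *if it is not settled and $q_i\le\rho_i^2/4$. The scales are* balanced *if $q_i\le\rho_i^2$ for all $i$ and $\sum_{i\text{ loose}}u_i\le1$.*

Let $V_0$ be the span of the eigenvectors of $M$ with eigenvalue at least 2. Let $V(\rho)$ be the span of $V_0$ and the settled rows.

```
Balance(A, u)
  set every scale to Delta
  while the loose rows have total budget greater than 1
      halve the scale of every loose row
  return the scales rho and the subspace V(rho)

Sketch(A, m)
  R := all rows
  while |R| > m
      (rho, V) := Balance(R, uniform budget m/|R|)
      G := the ceil(|R|/2) rows of R with the smallest scales
      output the block G with subspace V, and remove G from R
  output the block R with subspace span(R)
```

Algorithm 1: The construction for Theorem 4.1.

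## 6 Dimensionality Reduction for One Budget

We first show that balanced scales exist.

LEMMA 6.1. *Every budget has balanced scales. Suppose that each $w_i$ is nonincreasing in every coordinate of $\rho$. Then* Balance *finds balanced scales in at most $n\nu$ iterations, and in at most $m\nu$ iterations for the uniform budget.*

*Proof.* Since $M\succeq I$, we have $q_i\le\Delta^2$. So $\rho\mapsto(\max\{\eta,\sqrt{q_i}\})_i$ maps $[\eta,\Delta]^n$ continuously into itself. By Brouwer's theorem it has a fixed point. There $q_i\le\rho_i^2$ for all $i$, and no row is loose.

Under the monotonicity assumption, halving scales increases $M$ in the semidefinite order, so no $q_i$ increases. A scale is halved only when $q_i\le\rho_i^2/4$. Hence $q_i\le\rho_i^2$ holds throughout, and the output is balanced. There are at most $n\nu$ halvings in total. Each iteration performs at least one, and more than $n/m$ for the uniform budget. □

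The next lemma collects the consequences of balance. Part (iii) says that the scales are lower bounds for most distances, whatever the query.

LEMMA 6.2. *Let $\rho$ be balanced.*

*(i) $\operatorname{dist}(a_i,V_0)\le\sqrt2\rho_i$ for all $i$, and $\dim V(\rho)\le4\sum_i\min\{1,u_i\}$.*

*(ii) If $W\perp V_0$ and $\dim W\le k$, then $\sum_iw_i\|P_Wa_i\|^2\le k$.*

*(iii) For a subspace $L$ of dimension at most $k$, let $B(L)$ be the set of unsettled rows with $\operatorname{dist}(a_i,L)<\rho_i/4$. Then $\sum_{i\in B(L)}u_i\le7k$.*

*Proof.* Put $x_i=M^{-1/2}a_i$. Then $\|x_i\|^2=q_i$ and

$$\sum_iw_ix_ix_i^T=I-M^{-1}\preceq I.\tag{6.5}$$

(i) The eigenvalues of $M^{-1}$ on $V_0^\perp$ exceed $1/2$. Thus $\operatorname{dist}(a_i,V_0)^2\le2q_i\le2\rho_i^2$.

We have $w_iq_i\le1$ by (6.5), and $w_iq_i\le u_i$ by balance. Therefore

$$\tfrac12\dim V_0\le\operatorname{tr}(I-M^{-1})=\sum_iw_iq_i\le\sum_i\min\{1,u_i\}.$$

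The settled rows lie within $\sqrt2\eta\le\gamma$ of $V_0$. By (3.4), they add at most $\dim V_0$ dimensions.

(ii) A unit vector $v\perp V_0$ satisfies $\sum_iw_i\langle a_i,v\rangle^2=v^TMv-1\le1$. Sum over an orthonormal basis of $W$.

(iii) Let $L'=M^{-1/2}L$. The map $M^{-1/2}$ is a contraction, so $\operatorname{dist}(x_i,L')\le\operatorname{dist}(a_i,L)$. If $i\in B(L)$ is not loose, then

$$\|P_{L'}x_i\|^2=q_i-\operatorname{dist}(x_i,L')^2\ge\frac{\rho_i^2}4-\frac{\rho_i^2}{16}=\frac3{16}\rho_i^2.$$

By (6.5), $\sum_iw_i\|P_{L'}x_i\|^2\le k$. So these rows have total budget at most $16k/3$. The loose rows add at most 1. □

We now bound the error of the estimator for one row.

LEMMA 6.3. *Let row $i$ be assigned the subspace $V$. Let $S$ lie in a subspace $L$, and let $W=P_{V^\perp}L$. Then $|\hat d_i-d_i|\le\sqrt2\,\|P_Wa_i\|$.*

*Proof.* Write $a_i=b_i+x+y$, where $b_i=P_Va_i$, $x=P_Wa_i$ and $y\perp V+W$. Since $L\subseteq V+W$, every $s\in S$ satisfies

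$$\|b_i+y-s\|^2+\|x\|^2=\|b_i-s\|^2+\|a_i-b_i\|^2.$$

So $\hat d_i$ is the distance from $(b_i+y,\|x\|)\in\mathbb R^{d+1}$ to $S\times\{0\}$. The distance from $(a_i,0)$ to that set is $d_i$. These two points are $\sqrt2\|x\|$ apart. □

Combining the lemmas gives error factors that do not depend on the loss.

LEMMA 6.4. *Let $\rho$ be balanced, and assign a subspace $V\supseteq V(\rho)$ to all rows. For every $k$-shape there are numbers $\theta_i\in[0,8]$, equal to zero on settled rows, such that*

$$\sum_iu_i\theta_i^2\le39k,\qquad|\hat d_i-d_i|\le\theta_i\max\{d_i,\hat d_i\},$$

*and, for every loss $f$ of degree $p$,*

$$\big|f(\hat d_i)^{1/p}-f(d_i)^{1/p}\big|^p\le8^{p-2}\,\theta_i^2f(\rho_i).\tag{6.6}$$

*Proof.* Let $L=\operatorname{span}(S)$, $\xi_i=|\hat d_i-d_i|$, $y_i=\max\{d_i,\hat d_i\}$ and $g=f^{1/p}$. The subspace $W=P_{V^\perp}L$ is orthogonal to $V_0$ and has dimension at most $k$. Lemmas 6.2 and 6.3 give

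$$\xi_i\le2\rho_i,\qquad\sum_iu_i\,\xi_i^2/\rho_i^2\le2k.$$

We choose $\theta_i$ so that $\xi_i\le\theta_iy_i$ and $|g(\hat d_i)-g(d_i)|\le\theta_ig(\rho_i)$. There are three cases.

- Row $i$ is settled. Then $a_i\in V$ and $\xi_i=0$. Put $\theta_i=0$.
- Row $i$ is unsettled and $y_i\ge\rho_i/4$. Put $\theta_i=4\xi_i/\rho_i\le8$. The first inequality is immediate. The second follows from (3.2), because $g(y_i)/y_i\le4g(\rho_i/4)/\rho_i\le4g(\rho_i)/\rho_i$.
- Row $i$ is unsettled and $y_i<\rho_i/4$. Put $\theta_i=1$. Both inequalities hold because $d_i,\hat d_i\in[0,y_i]$ and $g$ is nondecreasing. Also $i\in B(L)$, since $\operatorname{dist}(a_i,L)\le d_i$.

The second case contributes at most $32k$ to $\sum_iu_i\theta_i^2$, and the third at most $7k$. Finally, $\theta_i^p\le8^{p-2}\theta_i^2$ gives (6.6). □

## 7 Proof of Theorem 4.1

The uniform budget does not suffice by itself, since a few rows with large scales may dominate the sum of (6.6). This is why Sketch accepts only the lower half of the scales. The upper half certifies that every query is expensive enough to pay for the error.

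*Proof.* Let $n_\ell$ be the size of $R$ in round $\ell$, and let $G_\ell$ be the block output in that round. We have $n_{\ell+1}\le n_\ell/2$, which gives the number of blocks. Lemma 6.2(i) bounds the dimensions. Evaluating the loop condition of Balance takes $O(n_\ell d^2+d^3)$ operations, so Lemma 6.1 gives the running time.

Fix a $k$-shape. The last block has no error. Apply Lemma 6.4 in each round, with the subspace of that round or any larger one. For $i\in G_\ell$, let $\rho_i$ and $\theta_i$ be the values from round $\ell$. Then

$$\sum_{i\in G_\ell}\theta_i^2\le39\,\frac km\,n_\ell.\tag{7.7}$$

*Property 2.* Summing (7.7) gives $\sum_i\theta_i^2\le78kn/m$. Hence at most $312kn/(\varepsilon^2m)$ rows have $\theta_i>\varepsilon/2$. Every other row satisfies $|\hat d_i-d_i|\le\frac\varepsilon2(d_i+|\hat d_i-d_i|)$, and so $|\hat d_i-d_i|\le\varepsilon d_i$.

*Property 1.* Let $k\le m/28$, and let $f$ be a loss of degree $p$. Let $\tau_\ell$ be the largest scale in $G_\ell$. Call round $\ell$ *active* if $\tau_\ell>\eta$. In every other round, the block consists of settled rows and has no error.

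Let $L$ attain $\operatorname{opt}_f(k)$, and put $c_i=4^pf(\operatorname{dist}(a_i,L))$. In an active round, at least $n_\ell/2$ rows of $R$ have scale at least $\tau_\ell$, and they are unsettled. By Lemma 6.2(iii), at most $7kn_\ell/m\le n_\ell/4$ of them belong to $B(L)$. The others are at distance at least $\tau_\ell/4$ from $L$. Thus at least $n_\ell/4$ rows satisfy $c_i\ge f(\tau_\ell)$.

For $y\ge0$, let $\ell_0$ be the first active round with $f(\tau_{\ell_0})>y$, if there is one. Then

$$\sum_{\ell\text{ active}:\ f(\tau_\ell)>y}n_\ell\le2n_{\ell_0}\le8\,|\{i:c_i>y\}|.$$

If there is no such round, the sum on the left is empty. Integrating over $y$ gives

$$\sum_{\ell\text{ active}}n_\ell f(\tau_\ell)\le8\sum_ic_i=8\cdot4^p\operatorname{opt}_f(k).$$

Together with (6.6) and (7.7), this yields

$$\sum_i\big|f(\hat d_i)^{1/p}-f(d_i)^{1/p}\big|^p\le8^{p-2}\cdot39\,\frac km\sum_{\ell\text{ active}}n_\ell f(\tau_\ell)\le\frac{39}8\cdot32^p\,\frac km\operatorname{opt}_f(k).$$

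This is within the bound of Definition 2. □

## 8 One Subspace for a Family of Losses

We now let the budget depend on the scales. The *sensitivity* of row $i$ is

$$\sigma_i(\rho)=\sup_{f\in\mathcal F}\frac{f(\rho_i)}{\sum_jf(\rho_j)}.$$

If every scale changes by a factor of at most $c\ge1$, then $\sigma_i$ changes by a factor of at most $c^{2p}$. So $u_i=m\sigma_i$ is continuous and hence a budget.

LEMMA 8.1. *For every $\rho$, the sum $\sum_i\min\{1,m\sigma_i(\rho)\}$ is at most $m$, $m(2+\sqrt{\ln(n/m)})$ and $m(1+\ln(n/m))$ in the three cases of Theorem 4.2, respectively.*

*Proof.* For one loss, the sensitivities add up to 1. For the other cases, order the rows so that $\rho_1\ge\dots\ge\rho_n$. Losses are nondecreasing, so $\sigma_i\le1/i$. This gives the third bound.

For the powers we use a Fisher information estimate, of a kind familiar from universal coding [17]. The first $m$ rows contribute at most $m$. Lower their scales to $\rho_m$, which can only increase $\sigma_i$ for $i>m$. For the new scales, let $\mu_z(i)=\rho_i^z/\sum_j\rho_j^z$. Let $\mathcal H(z)$ be the entropy of the distribution $\mu_z$, and let $v(z)$ be the variance of $\ln\rho_i$ under it.

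Since $\mu_z(i)\le1/m$, we have $\ln m\le\mathcal H(z)\le\ln n$. Differentiation gives

$$\partial_z\mu_z(i)=\mu_z(i)\Big(\ln\rho_i-\sum_j\mu_z(j)\ln\rho_j\Big),\qquad\mathcal H'(z)=-z\,v(z).$$

We apply the Cauchy–Schwarz inequality twice:

$$\sum_i\max_{1\le z\le2}\mu_z(i)\le1+\int_1^2\sum_i|\partial_z\mu_z(i)|\,dz\le1+\int_1^2\sqrt{v(z)}\,dz\le1+\sqrt{\mathcal H(1)-\mathcal H(2)}.$$

The last expression is at most $1+\sqrt{\ln(n/m)}$. □

*Proof of Theorem 4.2.* Take balanced scales for the budget $u_i=m\sigma_i$. Lemmas 6.2 and 8.1 bound the dimension of $V(\rho)$.

Fix $f\in\mathcal F$ and $k\le m/28$. Put $F=\sum_if(\rho_i)$, so that $f(\rho_i)\le Fu_i/m$. Let $L$ attain $\operatorname{opt}_f(k)$. Split the rows into the settled rows, the set $B(L)$ and the rest. By Lemma 6.2(iii),

$$F\le nf(\eta)+\frac{7k}mF+4^p\operatorname{opt}_f(k).$$

Hence $F\le\frac43\cdot4^p(\operatorname{opt}_f(k)+nf(\eta))$. By Lemma 6.4, every $k$-shape satisfies

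$$\sum_i\big|f(\hat d_i)^{1/p}-f(d_i)^{1/p}\big|^p\le8^{p-2}\cdot39\,\frac km\,F\le32^p\,\frac km\big(\operatorname{opt}_f(k)+nf(\eta)\big).\tag{8.8}$$

Now let $\eta\to0$. Along a subsequence, the subspaces have the same dimension and their projections converge to some $P_V$. For fixed $f$ and $S$, the left side of (8.8) is continuous in the projection, and $f(\eta)\to0$. So the sketch of $V$ is $m$-accurate for every $f\in\mathcal F$.

For the last statement, use the uniform budget. Lemma 6.4 gives $\sum_i\theta_i^2\le39kn/m$, and we conclude as in the proof of property 2. □

**Computation.** Let $\mathcal F$ consist of one loss $f$ of degree 2. Then

$$w_i=m\cdot\frac{f(\rho_i)/\rho_i^2}{\sum_jf(\rho_j)}$$

is nonincreasing in every scale, so Balance applies. We may assume that $A$ has rank greater than $m$, since otherwise its row space will do. Then $\operatorname{opt}_f(k)\ge f(\gamma)$ by (3.4). If $\eta$ is small enough that $nf(\eta)\le f(\gamma)$, then (8.8) gives accuracy without a limit. For convex $f$, any $\eta\le\gamma/(2n)$ works. For $f(t)=t^2$ all weights are equal, so $V_0$ is spanned by leading singular vectors of $A$, as in (1.1).

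## 9 Lower Bounds

We construct two shapes that have the same distance to every point in the span of the scheme. The scheme must answer both queries in the same way, although their costs differ.

**The instance.** Let $k'=k-1$ and $h=\lfloor k'/(1000\varepsilon)^2\rfloor\ge k'$. We are given $T\ge1$, lengths $\lambda_1,\dots,\lambda_T>0$ and multiplicities $N_1,\dots,N_T$. Put $\Lambda=10\max_j\lambda_j$. Let $e_0,\dots,e_{4hT}$ be the standard basis of the ambient space. Split $\{1,\dots,2hT\}$ into groups $J_1,\dots,J_T$ of size $2h$. For each $i\in J_j$, the matrix contains $N_j$ copies of the row $j\Lambda e_0+\lambda_je_i$.

LEMMA 9.1. *Let $\dim V\le hT/2$. There are a group $j$ and compact $k$-shapes $S,S'$ with the following properties.*

*(i) Every point of $V$ has the same distance to $S$ and to $S'$.*

*(ii) Every row of a group $\ell\ne j$ has distance $\lambda_\ell$ to both shapes.*

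*(iii) Every row of group $j$ has distance $\sqrt2\lambda_j$ to $S'$, and at most that distance to $S$. For at least $h/12$ indices of $J_j$, the distance to $S$ is at most $(1-250\varepsilon)\sqrt2\lambda_j$.*

*Proof.* Let $U=V+\operatorname{span}(e_0)$. Then $\sum_{i\ge1}\|P_Ue_i\|^2=\dim U-1\le hT/2$. So some group $J_j$ contributes at most $h/2$ to this sum. It contains $h$ indices with $\|P_{U^\perp}e_i\|^2\ge1/2$. Let $Z\subseteq U^\perp$ be an $h$-dimensional subspace that contains these $h$ projections.

Choose a uniformly random $k'$-dimensional subspace $L$ of $Z$. For a unit vector $x\in Z$, the variable $X=\|P_Lx\|^2$ satisfies

$$\mathbb EX=\frac{k'}h,\qquad\mathbb EX^2=\frac{k'(k'+2)}{h(h+2)}\le3(\mathbb EX)^2.$$

By the Paley–Zygmund inequality, $X\ge k'/(2h)$ with probability at least $1/12$. We can therefore fix $L$ so that $\|P_Le_i\|\ge\frac12\sqrt{k'/h}\ge500\varepsilon$ for at least $h/12$ indices of $J_j$.

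Let $L'$ be a $k'$-dimensional subspace orthogonal to $V$ and to $e_0,\dots,e_{2hT}$. It exists because $k'\le h$. Let $S$ consist of the points $\ell\Lambda e_0$ for $\ell\ne j$, and the sphere of radius $\lambda_j$ in $L$ translated by $j\Lambda e_0$. Define $S'$ in the same way from $L'$.

Property (i) holds because $L,L'\perp U$. By the choice of $\Lambda$, each row is closest to the part of the shape that belongs to its own group. This gives (ii). A row with index $i\in J_j$ has distance $\sqrt2\lambda_j$ to $S'$, and distance $\sqrt2\lambda_j\sqrt{1-\|P_Le_i\|}$ to $S$. This gives (iii). □

*Proof of Theorem 4.3, items 1–3.* Suppose that for every $j$ the family contains a convex loss $f_j$ with

$$\sum_{\ell\ne j}N_\ell f_j(\lambda_\ell)\le3N_jf_j(\lambda_j).\tag{9.9}$$

We claim that every valid scheme has rank $r>hT/2$. Otherwise, apply Lemma 9.1 to the span of its points. Let $f=f_j$ and $C=hN_jf(\sqrt2\lambda_j)$. By (9.9), $\operatorname{cost}_f(S)\le\operatorname{cost}_f(S')\le8C$. Convexity gives $f((1-\alpha)t)\le(1-\alpha)f(t)$ for $0\le\alpha\le1$, so

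$$\operatorname{cost}_f(S')-\operatorname{cost}_f(S)\ge\frac{250}{12}\,\varepsilon C>16\varepsilon C.$$

The scheme returns one value for both shapes. If that value were within $1\pm\varepsilon$ of both costs, they would differ by at most $16\varepsilon C$. This proves the claim.

Since $h=\Theta(k/\varepsilon^2)$, it remains to satisfy (9.9) with $T$ large. Note that $n/(2h)\ge8N$.

*Item 1.* Take $T=N_1=\lambda_1=1$.

*Item 2.* Take $T=\lfloor\sqrt{\log_8(n/2h)}\rfloor$, and let

$$\lambda_j=2^{2Tj},\qquad N_j=2^{3T^2-j^2-2Tj},\qquad f_j(t)=t^{1+j/T}.$$

There are at most $2h\cdot8^{T^2}\le n$ rows. We have $N_\ell f_j(\lambda_\ell)=2^{3T^2+j^2-(\ell-j)^2}$. So (9.9) follows from $2\sum_{s\ge1}2^{-s^2}\le2$.

*Item 3.* Take $T=\lfloor\log_8(n/2h)\rfloor$, $\lambda_j=4^j$, $N_j=8^{T-j}$ and $f_j=H_{\lambda_j}$. There are at most $2h\cdot8^T\le n$ rows. The ratio $N_\ell f_j(\lambda_\ell)/(N_jf_j(\lambda_j))$ equals $2^{-s}$ for $\ell=j-s$, and is at most $2\cdot2^{-s}$ for $\ell=j+s$. Summing over $s\ge1$ gives (9.9). □

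*Proof of Theorem 4.3, item 4.* Take $T=\lfloor1/(50\delta)\rfloor$ and $N_j=\lambda_j=1$ for all $j$. Suppose that $r\le hT/2$. Lemma 9.1 gives at least $h/12$ rows for which no single estimate is within $1\pm\varepsilon$ of both distances. So for one of the two shapes at least $h/24$ rows are estimated incorrectly. This exceeds a $\delta$-fraction of the $2hT$ rows. □

*Proof of Theorem 4.3, item 5.* Here we use a different instance. Let $h=\lfloor k'(2^{p+3}\varepsilon)^{-p}\rfloor\ge k'$ and $t=(h/k')^{1/p}\ge1$. Take the rows $10ti\,e_0+e_i$ for $1\le i\le2h$.

Suppose that the points of the scheme span a subspace $V$ with $\dim V\le h/2$, and let $U=V+\operatorname{span}(e_0)$. As in Lemma 9.1, we can choose $k'$ indices with $\beta_i=\|P_{U^\perp}e_i\|\ge1/\sqrt2$. Put $v_i=P_{U^\perp}e_i/\beta_i$.

Let $S^\pm$ consist of the points $10ti\,e_0\pm tv_i$ for the chosen indices, and $10ti\,e_0$ for the other indices. These are $k$-shapes. The reflection in $U$ exchanges them and fixes $V$, so the scheme gives them the same estimate.

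A chosen row has squared distance $1+t^2\mp2t\beta_i$ to $S^\pm$. Every other row has distance 1. So both costs are at most $2h+k'(2t)^p\le2^{p+1}h$. By convexity of $x^{p/2}$, each chosen row contributes at least

$$(1+t^2+2t\beta_i)^{p/2}-(1+t^2)^{p/2}\ge p\beta_it^{p-1}\ge t^{p-1}$$

to the difference of the costs. The difference is therefore at least $k't^{p-1}=h/t\ge2^{p+3}\varepsilon h$. A common estimate allows a difference of at most $2^{p+2}\varepsilon h$. Hence $r>h/2$. □
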